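# Irreducible Doubly Simple Biquadratic Forms Attain the Cell Bound When Both Dimensions Are Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubly simple biquadratic form is built from a $C_4$-free $m\times n$ bipartite graph. It has one monomial square for each edge, and one binomial square for each member of a family of disjoint pairs of unused cells. Counting cells shows that it has at most $\lfloor (mn+z(m,n))/2\rfloor$ squares, where $z(m,n)$ is the Zarankiewicz number. We prove that an irreducible form attains this bound exactly whenever both $m$ and $n$ exceed an absolute constant. More generally, if a large $C_4$-free graph fills at most a small fixed fraction of each row and each column, then all but at most one of its unused cells can be paired so that the form has a unique positive semidefinite Gram matrix. For all large $m$ and $n$, this determines the second-order Zarankiewicz number in terms of $z(m,n)$ and proves the conjectured equality $z_2=z_{RL}$.

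**Keywords.** Biquadratic form, SOS rank, augmented bipartite graph, second-order Zarankiewicz number, cell bound, local lemma.

**AMS subject classifications.** 14P10, 05C35, 05D40, 11E25.

## 1 Introduction

Write $[m]=\{1,\dots,m\}$. If a biquadratic form $P(\mathbf x,\mathbf y)$ on $\mathbb R^m\times\mathbb R^n$ is a sum of squares (SOS) of bilinear forms, its **SOS rank** $\operatorname{sos}(P)$ is the least number of squares needed. The largest SOS rank is denoted by $\operatorname{BSR}(m,n)$. Cui, Qi and Xu [3] proved that $\operatorname{BSR}(m,n)\ge z(m,n)$, the maximum number of edges in a $C_4$-free $m\times n$ bipartite graph.

Qi, Cui and Xu [14] strengthened this by augmenting the graph. View a $C_4$-free graph as a set $E_1$ of **cells** of the grid $[m]\times[n]$, called **1-edges**. A **2-edge** $(i,j;k,l)$ is a pair of distinct cells $(i,j)$ and $(k,l)$, its **halves**. It is **nondegenerate** if $i\ne k$ and $j\ne l$. An **augmented bipartite graph** $G$ consists of $E_1$ and a set $E_2$ of 2-edges, with no cell used twice. It is **limited** if $|E_1|=z(m,n)$. Its **doubly simple form** is
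$$
P_G=\sum_{(i,j)\in E_1}x_i^2y_j^2+\sum_{(i,j;k,l)\in E_2}(x_iy_j+x_ky_l)^2,
$$
and $P_G$ is **irreducible** if $\operatorname{sos}(P_G)=|E_1|+|E_2|$.

The main theorem of [14] gives irreducibility when $G$ has no generalized $C_4$-cycle. The largest number of edges under that condition is $z_A(m,n)$, or $z_L(m,n)$ for limited graphs. The condition is not necessary, and Lebedev [9] showed that $z_A(m,n)$ is only $(1/3+o(1))mn$ as both dimensions grow.

Löfberg and Qi [11] defined $z_2(m,n)$ as the largest value of $|E_1|+|E_2|$ over all limited graphs with $P_G$ irreducible. They also defined $z_{RL}$ and $z_{SL}$ through two checkable sufficient conditions, and conjectured that $z_2=z_{RL}$. Qi and Cui [13] dropped limitedness from $z_2$ to obtain $z_{2A}$. Since $|E_1|\le z(m,n)$ and $|E_1|+2|E_2|\le mn$, all these numbers obey the **cell bound** of [11]:
$$
z_{RL}\le z_{SL}\le z_2\le z_{2A}\le Z(m,n):=\left\lfloor\frac{mn+z(m,n)}2\right\rfloor. \tag{1}
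$$

Equality is known for $n\in\{4,5,6,7,9,11\}$ and large $m$ (see [2, 10] and the references there), and for certain families with $m=\binom n2$ [1]. It fails for $n=3\le m$ [11] and at $(7,7)$ [10]. Also $z_{2A}(4,4)>z_2(4,4)$ [13], a phenomenon studied further in [12]. The best general lower bound we know is Lebedev's [10]:
$$
z_{RL}(m,n)\ge \frac{mn}{2}-C\max(m,n). \tag{2}
$$
On square grids, the gap between (1) and (2) has order $n^{3/2}$.

To reach $Z(m,n)$ one must start from an extremal graph, whose structure is in general unknown, and leave at most one cell empty. The following example shows one obstacle. It is a case of Condition 3 in [14, Definition 2.1]; see also [10, Theorem 5.1].

**Example 1.1.** Let $(i,j;p,q)$ be a 2-edge, and let $(k,l),(k,j),(k,q),(i,l),(p,l)$ be 1-edges. The bilinear forms squared in $P_G$ then satisfy
$$
(x_ky_l)(x_iy_j+x_py_q)=(x_iy_l)(x_ky_j)+(x_py_l)(x_ky_q).
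$$
Adding a suitable multiple of the matrix of this relation to the identity gives a singular positive semidefinite matrix, so $P_G$ is reducible. Hence no 2-edge can be added if $E_1$ consists of a full row and a full column. If $E_1$ is the incidence graph of a projective plane, no degenerate 2-edge can be added.

How far, then, can the construction of [14] be taken? We prove that **equality holds throughout (1) whenever $m$ and $n$ both exceed an absolute constant**. The constant is very large, and we do not compute it.

Section 2 sets up the certificate of irreducibility and states the theorems. Section 3 constructs a pairing on two or three rows. Section 4 divides the rows into blocks of bounded size, and Sections 5 and 6 treat one block and two blocks. Section 7 finishes the proofs, and Section 8 lists open problems.

## 2 Null Rectangles and the Main Theorems

All 2-edges from now on are nondegenerate. For rows $i,k$ and columns $j,l$, not necessarily distinct, let $[i,k\,|\,j,l]$ denote the **rectangle** $\{i,k\}\times\{j,l\}$. Its cells are its **corners**. The rectangle of the 2-edge $(i,j;k,l)$ is $[i,k\,|\,j,l]$. Two 2-edges with the same rectangle form a **cross**.

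**Definition 2.1.** The **null** rectangles and **active** 2-edges of $G$ are generated by the following rules.

- **(R1)** A rectangle with equal rows, equal columns, or an unoccupied corner is null.
- **(R2)** A 2-edge is active if it belongs to a cross or if its rectangle is null.
- **(R3)** If $(i,j;p,q)$ is active, then $[i,k\,|\,j,l]$ is null if and only if $[p,k\,|\,q,l]$ is null.

We call the passage in (R3) **moving the corner** $(i,j)$. A move replaces one corner by its partner and keeps the opposite corner.

**Lemma 2.2.** *If every rectangle is null, then $P_G$ has a unique positive semidefinite Gram matrix and is irreducible.*

*Proof.* Take any SOS representation of $P_G$, and let $\mathbf v_{ij}$ be the vector of the coefficients of $x_iy_j$ in its bilinear forms. Let $g$ be the Gram matrix of the defining representation, and put
$$
\Delta(ij,kl)=\mathbf v_{ij}\cdot\mathbf v_{kl}-g(ij,kl).
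$$
Comparing coefficients gives $\Delta(ij,kl)+\Delta(il,kj)=0$ for all indices. We check that $\Delta$ vanishes on the diagonals of null rectangles, and that the halves of an active 2-edge have equal vectors.

The identity gives $\Delta=0$ when $i=k$ or $j=l$. In particular, unoccupied cells have zero vectors. This verifies (R1). For a 2-edge we have $\|\mathbf v_{ij}-\mathbf v_{kl}\|^2=-2\Delta(ij,kl)$, and in a cross two such numbers sum to zero. This verifies (R2). The halves of a 2-edge index equal rows of $g$, which verifies (R3).

Thus $\Delta=0$, and the Gram matrix is $g$, of rank $|E_1|+|E_2|$. ∎

**Remark 2.3.** The vector argument is that of [14]. Rules (R1)–(R3) restate the line, saturation, rectangle-transfer and complementary-pair rules of [11, Definitions 4.1 and 4.5]. A null rectangle is one whose diagonals are certified there at their prescribed values. Hence a limited graph in which every rectangle is null satisfies the criterion $(RW3^+)$ that defines $z_{RL}$.

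**Theorem 2.4.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $m,n\ge1/\varepsilon$, and let $E_1\subseteq[m]\times[n]$ be $C_4$-free, with at most $\varepsilon n$ cells in each row and at most $\varepsilon m$ in each column. Then $E_1$ has an augmentation $G$ with at most one unoccupied cell in which every rectangle is null. In particular,*
$$
\operatorname{sos}(P_G)=\left\lfloor\frac{mn+|E_1|}{2}\right\rfloor .
$$

By Example 1.1, some restriction on the degrees is necessary.

**Theorem 2.5.** *There is an absolute constant $n_0$ such that, for all $m,n\ge n_0$,*
$$
z_{RL}(m,n)=z_{SL}(m,n)=z_2(m,n)=z_{2A}(m,n)=\left\lfloor\frac{mn+z(m,n)}2\right\rfloor .
$$

## 3 The Two-Row and Three-Row Cases

Let $k\in\{2,3\}$, and let $h\ge7$ be odd. Take rows $0,\dots,k-1$, read modulo $k$. Take **red** columns $a_t$ for $t\in\mathbb Z_h$, and **blue** columns $b_t$ for $t\in\mathbb Z_h\setminus\{0\}$. The **belt** on these rows and columns consists of the 2-edges
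$$
e_r(t)=(r,a_t;\ r+1,b_{t+r}),\qquad 0\le r<k,\quad t+r\ne0\text{ in }\mathbb Z_h .
$$
It covers all cells except the $k$ **end cells** $(r,a_{-r})$. Its **starting rectangles** are
$$
\begin{aligned}
k=2:&\quad [0,1\,|\,a_0,b_1];\\
k=3:&\quad [0,2\,|\,a_0,b_2],\quad [1,0\,|\,a_{-1},b_{-1}],\quad [2,1\,|\,a_{-2},b_{-1}],\quad [1,2\,|\,a_{-1},a_1].
\end{aligned}
$$
In each of them, the first listed row and the first listed column meet in an end cell.

The two-row belt is the transpose of the chain in [11, Proposition 4.13] and [10, Lemma 3.1 and Theorem 4.1], where the end cells are left empty. The three-row belt lets us handle an odd number of rows. It also has a property needed in Section 6:

**(C)** In a three-row belt, the cells of a row $r$ that are paired into a given row $r'$ all lie in columns of one colour.

**Lemma 3.1.** *Suppose that $G$ contains a belt whose starting rectangles are null. Then all 2-edges of the belt are active. Moreover, a rectangle is null if at least one of its rows and both of its columns belong to the belt.*

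*Proof.* Regard 2-edges as edges between columns. For each $r$, the edges $e_{r-1}(\cdot)$ and $e_r(\cdot)$ form a path $\Pi_r$ through all columns of the belt. Indeed, with $b_0$ restored they form a single cycle, because their shifts differ by $1$ or $2$ and $h$ is odd.

**Step 1. All edges are active.** Let $k=2$. The starting rectangle is that of $e_1(0)$. If two edges share a column and one is active, a move along it takes the rectangle of the other to a rectangle with equal rows. So all edges of the path are active.

Let $k=3$. In each line below, the two moves take the rectangle of the target to a rectangle with equal rows.

| Target | First move along | Intermediate rectangle | Second move along |
|---|---|---|---|
| $e_1(t)$ | $e_2(t)$ | $[0,1\mid b_{t+1},b_{t+2}]$ | $e_0(t+1)$ |
| $e_0(t+2)$ | $e_2(t)$ | $[1,2\mid a_t,a_{t+2}]$ | $e_1(t)$ |
| $e_2(t+1)$ | $e_0(t+1)$ | $[1,2\mid b_{t+1},b_{t+3}]$ | $e_1(t)$ |

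The first three starting rectangles make $e_2(0)$, $e_0(-1)$ and $e_1(-2)$ active. The third line with $t=-2$ gives $e_2(-1)$. In the second line with $t=-1$, the intermediate rectangle is the fourth starting rectangle, so $e_0(1)$ is active. Now apply the three lines in order for $t=0,\dots,h-3$, omitting the third line when $t=h-3$. This gives all remaining edges.

**Step 2. The rectangles are null.** Keep one row of the rectangle fixed, the other being a belt row. For a suitable $r$, this belt row and the colours of the two columns have one of the types
$$
(r-1;\ \text{red, red}),\qquad (r;\ \text{red, blue}),\qquad (r+1;\ \text{blue, blue}).
$$
Draw $\Pi_r$ from left to right so that every edge has its left half in row $r$. In the middle type, move the corner in the left column; it goes one step to the right. In the other two types, move the corner in the right column; it goes one step to the left. The result again has one of the three types. Eventually the two columns coincide. ∎

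## 4 Blocks and Walls

In Sections 4–6, $E_1$ satisfies the hypotheses of Theorem 2.4. By transposition we assume **$m\le n$**. Put
$$
K=3\cdot10^4,\qquad \lambda=\lceil\varepsilon^{-1/30}\rceil .
$$
Constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $m$, $n$ and $E_1$.

We use the local lemma for permutations of Erdős and Spencer [6], in its version for several permutations [7]. Let $U$ and $V$ be finite sets, partitioned into classes with $|U_i|=|V_i|$. Let $\varphi:U\to V$ be a uniformly random bijection with $\varphi(U_i)=V_i$ for all $i$. A **pattern** of size $j$ is an event $\varphi(u_1)=v_1,\dots,\varphi(u_j)=v_j$. Given a family of patterns, the **load** of an element of $U$ or $V$ is the sum of the probabilities of the patterns that mention it.

**Lemma 4.1** ([6, 7])**.** *If all patterns have size at most $k$ and all loads are at most $1/(8k)$, then some $\varphi$ avoids every pattern.*

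Here two patterns are adjacent when they mention a common element. The probabilities in each neighbourhood sum to at most $1/4$, so the asymmetric local lemma applies with weights equal to twice the probabilities.

We also use an elementary fact.

**(L)** If subsets of an $N$-element set have sizes at least $2\sqrt N$ and pairwise share at most one point, then their sizes sum to at most $2N$.

Indeed, any $j$ of them have total size at most $N+\binom j2$. This is impossible for $j=\lceil\sqrt N\rceil$, so there are fewer than $\sqrt N$ sets, and (L) follows.

**Lemma 4.2.** *The rows can be partitioned into **blocks**, the first of size between $K$ and $2K$ and the others of size $K$, such that each column has at most two 1-edges in any block, and has two in only $O(\lambda^2)$ blocks.*

*Proof.* Let $N(c)$ be the set of rows with a 1-edge in column $c$. Call $c$ heavy if $|N(c)|\ge2\sqrt m$. For a row $r$, let $\eta(r)$ be the sum of $|N(c)|/m$ over the heavy columns with $r\in N(c)$. Call $r$ rich if $\eta(r)>\lambda^{-2}$. If $c$ is heavy, then $C_4$-freeness and (L) give
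$$
\sum_{r\in N(c)}\bigl(\eta(r)-|N(c)|/m\bigr)\le2 .
$$
So $N(c)$ contains $O(\lambda^2)$ rich rows.

Assign the rows at random to the $m$ places in the blocks, and forbid the following:

1. three rows of one $N(c)$ in a block;
2. two non-rich rows of one $N(c)$ in a block, where $c$ is heavy;
3. $\lambda$ disjoint pairs from one $N(c)$, each pair within a block, where $c$ is not heavy.

A given row belongs to at most $\varepsilon m^2$ triples of the first kind and at most $\lambda^{-2}m$ pairs of the second. It belongs to at most $m(2m)^{\lambda-1}/(\lambda-1)!$ systems of the third kind, since its partner determines $c$. Its load is therefore
$$
O(\varepsilon)+O(\lambda^{-2})+\frac{O(1)^\lambda}{(\lambda-1)!}=o(1/\lambda).
$$
This estimate holds conditionally on the place of the row, so it also bounds the loads of the places. Apply Lemma 4.1 with $k=2\lambda$. ∎

We next adjust parity. Call a block odd if it has an odd number of cells outside $E_1$. Choose one row in each odd block and pair these rows, leaving at most one over. Let $L$ be the set of columns in which both rows of some pair have 1-edges. Each pair contributes at most one column to $L$.

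Give each chosen row $r$ a column $c_r\notin L$, all distinct, subject to two conditions.

- The block of $r$, and that of its partner if it has one, have no 1-edge in $c_r$.
- If paired rows $r,r'$ both have 1-edges in a column $l$, then no row has 1-edges in all of $c_r,c_{r'},l$.

This can be done greedily. Once $c_r$ is chosen, at most one row has 1-edges in both $c_r$ and $l$. So each choice excludes at most $2m/K+O(\varepsilon n)<n$ columns.

For each pair, put the 2-edge $(r,c_r;r',c_{r'})$ into $E_2$, and call it a **bridge**. If a row $r$ was left over, the cell $(r,c_r)$ will stay unoccupied.

The 1-edges and all the cells $(r,c_r)$ are called **walls**. No wall is moved until Section 7. For a block $S$, let $W_S$ be the set of columns containing a wall of $S$, and put
$$
w_S=|W_S|+\lceil\sqrt n\rceil=O(\sqrt\varepsilon\,n).
$$
A column is **double for $S$** if it contains two walls of $S$. The construction gives the following.

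- **(W1)** Each block has an even number of non-wall cells. Its walls are $C_4$-free, with at most two in a column.
- **(W2)** Each block has $O(1)$ double columns. Each column is double for $O(\lambda^2)$ blocks.
- **(W3)** Each row has at most $2\varepsilon n$ walls, and each column at most $2\varepsilon m$. Any two columns have walls in at most three common rows.

Finally, colour the $n$ columns red and blue, as evenly as possible.

## 5 The One-Block Case

Fix a block $S$, and write $W=W_S$ and $w=w_S$. Split $S$ into **bands** of three rows. In the first block only, allow up to two bands of two rows. Number the bands $0,\dots,q-1$, where $q\ge10^4$.

Write $\beta\to\gamma$ if $\gamma-\beta\equiv1,2$ or $4\pmod 7$, as in the Paley tournament. We never have both $\beta\to\gamma$ and $\gamma\to\beta$. For any bands $\beta,\beta'$ there is a band $\gamma$ with $\beta\to\gamma$ and $\beta'\to\gamma$.

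Given a set of 2-edges inside $S$, its **column graph** $\Gamma_S$ is the multigraph on $[n]$ with an edge $jl$ for each 2-edge $(i,j;k,l)$. Two parallel edges count as a cycle of length two.

**Proposition 5.1.** *There are a partition of the non-wall cells of $S$ into 2-edges and a set $X_S\supseteq W$ of $O(\lambda w)$ columns with the following properties.*

- **(P1)** *Each band carries one belt, consistent with the colouring. These belts cover all cells of $S$ in columns outside $X_S$. Every other 2-edge joins different bands. The two rows of a cross are joined by no further 2-edge.*
- **(P2)** *Every cycle of length at most four in $\Gamma_S$ lies in one belt or is a cross.*
- **(P3)** *No path of length at most four in $\Gamma_S$ joins two columns of $W$.*
- **(P4)** *Suppose that band $\beta$ has a wall in column $c$. If a 2-edge of the partition has one half in column $c$ and its other half in band $\gamma$, then $\beta\to\gamma$.*
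- **(P5)** *All these 2-edges are active, and every rectangle with both rows in $S$ is null.*

*Proof.* **Step 1. Crosses for the starting rectangles.** Consider a band $\beta$. Call a column of its future belt **pinned** if it contains an end cell or occurs in a starting rectangle. Assign to the pinned columns actual columns of the correct colours. These columns, and the new ones below, are chosen outside $W$ and are all distinct, also for different bands.

For each end cell $(r,c)$, take a helper row $\rho$ and a new column $c'$, and put a cross on $[r,\rho\,|\,c,c']$. For each starting rectangle $[r,r'\,|\,c,d]$ at this end cell, take another helper row $\rho'$ and new columns $c'',d'$. Put crosses on
$$
[r',\rho'\,|\,c',c'']\qquad\text{and}\qquad[\rho,\rho'\,|\,d,d'].
$$
The starting rectangle is then null, by the moves
$$
[r,r'\,|\,c,d]\ \to\ [\rho,r'\,|\,c',d]\ \to\ [\rho,\rho'\,|\,c'',d]\ \to\ [\rho',\rho'\,|\,c'',d'].
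$$

A band needs at most seven helper rows. Take them from distinct bands among $\beta+3,\beta+3^2,\dots,\beta+3^7$, modulo $q$. The crosses then occupy disjoint cells. The nonzero differences of $\{0,3,\dots,3^7\}$ are distinct modulo $q$, so no two crosses join the same pair of bands. Each row lies in at most $24$ crosses.

Call the pinned and new columns of this step the **reserved columns** of $\beta$.

**Step 2. The columns of each belt.** For $c\in W$, choose a band $\tau(c)$ such that $\beta\to\tau(c)$ for each band $\beta$ with a wall in $c$. For a reserved column $c$ of $\beta$, put $\tau(c)=\beta+1$ modulo $q$. In both cases $c$ will belong to the belt of $\tau(c)$ and to no other belt, except that a pinned column of $\beta$ also belongs to the belt of $\beta$.

Let $h$ be the largest odd integer at most $n/2-\lambda w$. Give each band its own set of further columns, called its **pads**. A pad of $\beta$ belongs to every belt except that of $\beta$. All remaining columns belong to every belt.

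Choose the numbers of red and blue pads so that each belt has $h$ red and $h-1$ blue columns. Each band then has $2\lambda w+O(w)$ pads. Let $X=X_S$ consist of $W$, the reserved columns and the pads. Thus $|X|=O(\lambda w)=o(n)$.

**Step 3. The cells outside the belts.** A **pad cell** is a cell of a band in one of that band's pads. Call two rows compatible if they lie in different bands and are not the rows of a cross. Each row is incompatible with at most $27$ rows. The 2-edges made in this step are called **links**, and they always join compatible rows.

Let $c$ be a column of $W$ or a reserved column. Consider its cells that are not walls, are not in crosses, and do not lie in a band whose belt contains $c$. Link each of them to a pad cell of $\tau(c)$, never using a pad twice. This takes $O(w)$ links.

Call the columns of $W$ and the pinned columns **marked**. If each cross is counted as one edge, the present column graph is a forest, and each component has at most one marked column. So it has the following property.

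$(*)$ The only cycles of length at most four are crosses, and no path of length at most four joins two marked columns.

Add a largest possible set of links between the remaining pad cells, subject to $(*)$. We show that no pad cell is left, by a switching argument in the manner of Erdős and Sachs [5].

Suppose otherwise. By (W1) at least two cells $u,v$ are left. Call a pad cell good if its row is compatible with the rows of $u$ and $v$, and its column is at distance greater than four from their columns and from all marked columns. The column graph has bounded degree, so the distance condition excludes only $O(w)$ cells. Hence more than half of all pad cells are good.

An unpaired good cell could be linked to $u$, so all good cells are paired. They are paired with pad cells, since the pads used earlier are within distance three of marked columns. Therefore some link has two good halves $a,b$.

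Replace this link by $ua$ and $vb$. A new violation of $(*)$ would contain a short old path from $a$ or $b$ to $u$, to $v$ or to a marked column, or else an old path of length at most two between $a$ and $b$ that avoids the deleted link. The first is excluded by goodness and the second by $(*)$. This contradicts maximality.

**Step 4. The order of the columns in each belt.** We insert the belts one at a time. We maintain (P2) and the following two properties.

- (a) A path of length at most four between marked columns lies in one belt and joins two pinned columns of that belt.
- (b) A belt edge with both ends in $X$ joins two pinned columns of its belt.

Let $\Gamma$ be the current column graph. Map the unpinned positions $a_t,b_t$ of the next belt to its available columns by a random colour-preserving bijection.

A violation of (P2) or (a) splits into maximal segments of new and old edges. The ends of its new segments cannot all be pinned in the new belt. Otherwise it would either lie wholly in the new belt, and be no violation, or have an old segment joining a pinned column of the new belt to another marked column, contrary to (a) for $\Gamma$.

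Cut the violation at the pinned ends of its new segments. We obtain a chain of total length at most four, made alternately of belt paths and paths of $\Gamma$, glued at $s\ge1$ distinct unpinned positions. The chain is closed or has both ends in $X$. Here we allow a path of $\Gamma$ of length zero at either end. A violation of (b) is also such a chain.

We forbid the gluings of all these chains as patterns. Each has size $s\le5$ and probability $O(n^{-s})$. A closed chain has $s$ segments, with $O(n)$ choices each. An open chain has $s-1$ inner segments with $O(n)$ choices each, and two end segments with $O(|X|)$ choices each. Prescribing the position or the column of one gluing leaves $O(1)$ choices for one segment. So every load is $O(|X|/n)=o(1)$, and Lemma 4.1 applies.

This completes the construction. Properties (P1)–(P3) hold. Property (P4) holds because every 2-edge of the partition with a half in $c\in W$ has its other half in $\tau(c)$.

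**Step 5. Proof of (P5).** Crosses are active. Belt edges are active by Step 1 and Lemma 3.1.

Call a cell an **exit** if it is a half of a belt edge whose other half lies outside the columns $X$. By (b) and Steps 2 and 3, every row of $S$ has an exit in at least one of the two columns of any link.

In particular, for a link $(r,c;r',c')$, both $(r,c')$ and $(r',c)$ are exits. Move the corner $(r,c')$ of its rectangle. Both columns now belong to the belt containing $r'$, so the rectangle is null. Thus links are active.

*Claim. Let a non-null rectangle have both rows in $S$, and suppose that its corners in column $c$ are not both walls. Then moves that keep the other column fixed can replace $c$ by a column outside $X$.*

Let $H$ consist of the crosses, each counted as one edge, and the belt edges that join two pinned columns of their own belt. In a three-row belt the latter form the paths $a_0b_2a_1$ and $a_{-1}b_{-1}a_{-2}$. In a two-row belt there is only the edge $a_0b_1$. Hence $H$ is a forest, and it avoids $W$.

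Suppose that $c\in X$. If a corner in $c$ is an exit, move it. If neither is an exit but one lies in a link, move that one; the other row then has an exit in the new column. Otherwise both corners lie on edges of $H$. These edges are different, since a rectangle with two corners in one column of a cross is null. Move along one of them and repeat, never returning along the edge just used. This process stops because $H$ is a forest. The claim follows.

Now suppose that some rectangle in $S$ is not null. By (W1) the claim applies to one of its columns, so we may assume that it has a column $d\notin X$. For any such non-null rectangle, both corners in the other column $c$ are walls. Otherwise we could move $c$ outside $X$ too, contradicting Lemma 3.1.

The belt edges at the two corners in $d$ lead to different columns, by (P2) and because a belt has no parallel edges. By (P3), one of these columns, $d'$, lies outside $W$. Move there. The new row differs from both old rows, so by (W1) it has no wall in $c$. By the claim we can move $c$ outside $X$. The preceding paragraph now forces $d'\in W$, a contradiction. ∎

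## 6 The Two-Block Case

Properties (P1)–(P5) survive if we apply to the cells of $S$ a colour-preserving permutation of the columns that fixes $W_S$ pointwise. We use this freedom in each block in turn, beginning with the first.

Call two distinct blocks **related** if some column is double for both. By (W2), each block is related to $O(\lambda^2)$ others.

We shall choose for each block $S$ a set $Q_S\supseteq W_S$ of columns, called its **pool**. Let $Z_S$ be the union of the pools of all blocks related to $S$, together with the neighbours of $W_S$ in $\Gamma_T$ for each related block $T$ that precedes $S$. The following sets are **forbidden for $S$**:

- **(F1)** three columns of one pool $Q_T$, where $T\ne S$;
- **(F2)** two columns of one pool $Q_T$, where $T\ne S$, if one of them is double for $T$;
- **(F3)** two columns such that some row has walls in both, and also in a third column that is double for $S$;
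- **(F4)** two columns of $Z_S$.

**Lemma 6.1.** *The pools and permutations can be chosen so that, for every block $S$:*

1. *$Q_S$ contains $X_S$ and all columns within distance three of $W_S$ in $\Gamma_S$;*
2. *no path of length at most four in $\Gamma_S$ contains a set forbidden for $S$.*

*Proof.* **Step 1. The pools.** Independently for each $S$, form $Q_S$ by adding to $W_S$ uniformly random sets of $\lambda^3w_S$ red and $\lambda^3w_S$ blue columns from outside $W_S$. Then $|Q_S|=O(\varepsilon^{2/5}n)$.

We use Hoeffding's inequality [8]. The mean of $j$ values in $[0,1]$, independent or sampled without replacement, exceeds its expectation by $\delta$ with probability at most $e^{-2j\delta^2}$.

A given column lies in $O(\varepsilon^{2/5}m)$ pools in expectation, using (W3). The probability that it lies in $\varepsilon^{1/4}n$ more is at most $e^{-2\sqrt\varepsilon n}\le e^{-2\sqrt n}$. So with probability $1-o(1)$, every column lies in $O(\varepsilon^{1/4}n)$ pools.

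Let $d_r$ be the number of 1-edges in row $r$. We have
$$
w_T^2=O\Bigl(n+\sum_{r\in T,\ d_r\ge2\sqrt n}d_r^2\Bigr),\qquad \sum_{r:\ d_r\ge2\sqrt n}d_r^2\le2\varepsilon n^2,
$$
the second by (L). Hence, for every column $c$,
$$
\sum_{T:\ c\in Q_T}|Q_T|^2=O(\lambda^6\varepsilon^{1/4}n^2)=o(n^2).
$$
Thus each column lies in $o(n^2)$ triples (F1). By (W2), it lies in $O(\lambda^2\varepsilon^{2/5}n+\varepsilon^{1/4}n)=o(n)$ pairs (F2). By (W2) and (W3), it lies in $O(\varepsilon n)$ pairs (F3). The pools of the blocks related to $S$ cover $o(n)$ columns.

We need these bounds inside the pools as well. Split the columns outside $W_S$ into four classes, by colour and by membership in $Q_S$. Let $f:[n]\to[0,1]$ be determined by the other pools. With probability $1-O(e^{-2n^{1/4}})$, its mean on each class is at most three times its mean on $[n]$, plus $n^{-1/8}$. For the two classes outside $Q_S$, this holds because they have at least $n/3$ elements. For the other two, it is Hoeffding's inequality with sample size at least $\sqrt n$.

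Apply this, for all $S$ and all columns $c,c'$, to the following functions of a column $d$:

- the indicator that $d$ lies in the pool of a block related to $S$;
- the indicator that $\{c,d\}$ is of type (F2) or (F3);
- the indicator that $\{c,c',d\}$ is of type (F1);
- the proportion of $d'\in[n]$ for which $\{c,d,d'\}$ is of type (F1).

There are $O(n^3)$ functions, so we can fix pools for which all the estimates hold. The last two kinds of function, used in succession, control the triples. We obtain the following for all classes $A,A'$ of $S$:

$(**)$ Each column forms a forbidden pair with $o(|A|)$ members of $A$, and a forbidden triple with $o(|A||A'|)$ members of $A\times A'$.

This includes (F4), however the earlier blocks were permuted. Indeed, the neighbours of $W_S$ contribute only $O(\lambda^2w_S)=o(|A|)$ columns to $Z_S$.

**Step 2. The permutations.** In the construction of Proposition 5.1, the columns listed in part 1 number $O(\lambda w_S)$. Enlarge them to a set with the same colour counts as $Q_S$. Take a random colour-preserving permutation that maps this set onto $Q_S$ and fixes $W_S$ pointwise.

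Consider the sets of two or three columns that lie on a path of length at most four. Forbid the patterns that map such a set to a forbidden set, leaving the fixed columns of $W_S$ out of the patterns. By (P3), each such set has at most one column in $W_S$.

Each column lies in $O(1)$ such sets, so $(**)$ gives load $o(1)$ in the domain. Now take an image column in a class $A$. The sets avoiding $W_S$ contribute $O(|A|)\cdot|A|^{-1}\cdot o(1)$ to its load, by $(**)$. The $O(w_S)$ sets meeting $W_S$ contribute $O(w_S/|A|)=o(1)$. Lemma 4.1 completes the proof. ∎

**Proposition 6.2.** *With these choices, every rectangle with a corner that is not a wall is null.*

*Proof.* Suppose that such a rectangle is not null. By (P5), its rows lie in different blocks $S$ and $T$. Let $\mathcal C$ be the set of rectangles reached from it by moving non-wall corners. None of them is null. By (P1) and Lemma 3.1, each has a column in $X_T\subseteq Q_T$, and similarly one in $Q_S$.

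An **$S$-walk** keeps the row in $T$ fixed and moves the two corners in $S$ alternately. Its length is its number of moves. We record its columns as $c_0,c_1,c_2,\dots$, where the $i$th move replaces $c_{i-1}$ by $c_{i+1}$. Its rectangles have columns $c_i\ne c_{i+1}$. A maximal $S$-walk is continued in both directions until the corner to be moved is a wall. We define $T$-walks in the same way, and Steps 1–3 apply to both blocks.

**Step 1. Walks in $\mathcal C$ have length at most seven.** Let $e,f,e'$ be the 2-edges of three consecutive moves of an $S$-walk. Then $e\ne e'$, since they meet their common column in different rows.

The edges $e,e'$ do not form a cross. Otherwise $f$ would join the rows of that cross, and so belong to it by (P1), and two consecutive columns would coincide.

They also do not lie in one belt. If $e$ is a belt edge, then $f$ is not, by Lemma 3.1, and so $f$ changes the band.

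By (P2), any five or fewer successive columns $c_i,c_{i+2},c_{i+4},\dots$ are therefore distinct and form a path in $\Gamma_S$.

If the walk had length eight, (F1) would allow at most two of $c_0,c_2,\dots,c_8$ and at most two of $c_1,c_3,\dots,c_9$ in $Q_T$. But each of the five pairs $c_{2i},c_{2i+1}$ meets $Q_T$. This is a contradiction.

**Step 2. The ends of a walk.** In a maximal $S$-walk of length $k$, both $c_1$ and $c_k$ lie in $W_S$. If $k$ is odd, (P3) forces $k=1$, and then $c_1$ is double for $S$. If $k$ is even, every column of the walk is within distance three of $c_1$ or $c_k$, and so lies in $Q_S$. Applying this to $T$, we get:

$(\dagger)$ Every rectangle of $\mathcal C$ has both columns in $Q_T$, or has a column that is double for $T$.

**Step 3. Walks in $\mathcal C$ have length at most one.** Suppose that a maximal $S$-walk has length two and rows $r_0,r_1,r_2$. Then $(r_0,c_1)$ and $(r_2,c_2)$ are walls, and the 2-edges used are
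$$
(r_0,c_0;r_1,c_2),\qquad (r_1,c_1;r_2,c_3).
$$
By (P4), the bands of $r_0$ and $r_2$ have arrows to each other. This is impossible.

Suppose that the length is at least four. If none of $c_0,\dots,c_5$ is double for $T$, then all lie in $Q_T$ by $(\dagger)$, contrary to (F1). So, after reversing these six columns if necessary, one of $c_0,c_2,c_4$ is double for $T$. The other two lie outside $Q_T$, by (F2). By $(\dagger)$, their neighbours in the sequence are double for $T$. These include two of $c_1,c_3,c_5$, contrary to (F2).

**Step 4. One column never moves.** Take $[r,s\,|\,c,l]\in\mathcal C$ with $r\in S$ and $s\in T$, where, say, $(r,c)$ is not a wall. Let its partner be $(r',c')$. By Step 3, $(r,l)$ and $(r',l)$ are walls.

Suppose that $(s,l)$ is not a wall, and let its partner lie in row $s'$. Apply Step 3 to the $T$-walks through $[r,s\,|\,c,l]$ and $[r',s\,|\,c',l]$. It shows that both $s$ and $s'$ have walls in both $c$ and $c'$, contrary to (W1). So $(s,l)$ is a wall.

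By Step 3 and induction, every rectangle of $\mathcal C$ has column $l$, with two wall corners there. Each rectangle thus allows at most one move in $S$ and one in $T$. So $\mathcal C$ is a path or a cycle, whose moves alternate between the two blocks. By (W1), all its moves in a given block join the same two rows.

If $\mathcal C$ has just one move, then row $s$ has walls in $c,c',l$, contrary to (F3). So there are moves in both blocks. Hence $l$ is double for both, and $S$ and $T$ are related.

**Step 5. Contradiction.** Rename the blocks so that $T$ precedes $S$. Then all bands of $S$ have three rows.

Suppose that $\mathcal C$ has at least two moves in $S$, as it must if it is a cycle. Then three consecutive moves use 2-edges
$$
(r,d_0;r',d_1),\qquad (s,d_1;s',d_2),\qquad (r',d_2;r,d_3),
$$
with $r,r'\in S$ and $s,s'\in T$. If $r$ and $r'$ lie in different bands, then $d_1,d_2\in X_S\subseteq Z_T$, contrary to (F4) for $T$.

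So $r$ and $r'$ lie in one band, and by (C) the columns $d_1,d_2$ have the same colour. The middle 2-edge is then not a belt edge, so $s$ and $s'$ lie in different bands. Each of $(s,d_0)$ and $(s,d_1)$ is a wall or is paired into row $s'$. Hence $d_0,d_1\in X_T\subseteq Z_S$, contrary to (F4) for $S$.

Thus $\mathcal C$ is a path with exactly one move in $S$. Let $d$ be either column of its 2-edge. If the corner of $T$ in column $d$ is a wall, then $d\in Q_T$. Otherwise moving that corner leads to an end of the path, where the corner of $S$ is a wall. Then $d$ is a neighbour of $W_S$ in $\Gamma_T$. So both columns of the 2-edge lie in $Z_S$, contrary to (F4). ∎

## 7 The $m\times n$ Case

*Proof of Theorem 2.4.* Fix $\varepsilon$ small enough for Sections 4–6. Let $E_2$ consist of the bridges and the 2-edges inside the blocks. At most one cell is unoccupied.

The rectangle of a bridge $(r,c_r;r',c_{r'})$ has the non-wall corner $(r,c_{r'})$. So all bridges are active, by Proposition 6.2.

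Suppose that some rectangle is not null. Its four corners are then occupied walls. Since $E_1$ is $C_4$-free, one corner is a half $(r,c_r)$ of a bridge. Write the rectangle as $[r,k\,|\,c_r,l]$. Moving this corner gives $[r',k\,|\,c_{r'},l]$, which is also not null and so also has four distinct wall corners.

Each row and each column contains at most one wall outside $E_1$. Hence $(r,l)$, $(r',l)$, $(k,c_r)$ and $(k,c_{r'})$ are 1-edges. Then $l\in L$, so $(k,l)$ is a 1-edge too. This contradicts the choice of $c_r$ and $c_{r'}$.

So every rectangle is null, and Lemma 2.2 gives the SOS rank. ∎

It remains to find extremal graphs of small degree. The argument is similar to the degree estimates in [10, Sections 3.2 and 3.3].

**Lemma 7.1.** *Fix $\varepsilon\in(0,1)$. If $m$ and $n$ are large enough, some $C_4$-free graph with $z(m,n)$ edges has at most $\varepsilon n$ edges in each row and at most $\varepsilon m$ in each column.*

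*Proof.* Assume $m\le n$. In this proof $o(1)$ refers to $m\to\infty$. Choose a prime $p\ge\sqrt n$ with $p=(1+o(1))\sqrt n$. The points and non-vertical lines of $\mathbb F_p^2$ give a $C_4$-free $p^2\times p^2$ graph of density $1/p$. Averaging over its $m\times n$ subgraphs gives
$$
z(m,n)\ge(1-o(1))\,m\sqrt n. \tag{3}
$$
In the other direction, if $n'$ columns have degrees $d_c$ with $\sum d_c(d_c-1)\le D$, then Cauchy–Schwarz gives
$$
\sum d_c\le n'+\sqrt{n'D}. \tag{4}
$$
In a $C_4$-free graph we may always take $D=m(m-1)$. Fix an extremal graph.

**Case 1: $n\le m^{3/2}$.** Here $m+n=o(m\sqrt n)$. If some column has degree above $\varepsilon m$, apply (4) to the other columns with $D=(1-\varepsilon^2)m^2$. This contradicts (3).

If some row has degree above $\varepsilon n$, the columns meeting it contain at most $m+n$ edges. Apply (4) to the other columns, of which there are at most $(1-\varepsilon)n$. This again contradicts (3).

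**Case 2: $n>m^{3/2}$.** By (4), the average column degree is at most $1+m^{1/4}$. Suppose that a column has degree $d>\varepsilon m$. Empty it, together with the $d-1$ columns of smallest degree. This removes at most $d(2+m^{1/4})$ edges.

Put an extremal $d\times d$ graph on these $d$ columns and the $d$ rows met by the large column. Every other column meets those rows at most once, so no $C_4$ arises. By (3), we have added at least $(1-o(1))d^{3/2}$ edges, which contradicts extremality.

Finally, each row meets at most $m-1$ columns of degree at least two. The edges in columns of degree one can be spread evenly over the rows without creating a $C_4$. Every row then has degree at most $m+n/m\le\varepsilon n$. ∎

*Proof of Theorem 2.5.* Apply Theorem 2.4 to the graph of Lemma 7.1. The resulting graph is limited and has $Z(m,n)$ edges. By Remark 2.3, $z_{RL}(m,n)\ge Z(m,n)$. So equality holds throughout (1). ∎

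## 8 Conclusion and Open Problems

When both dimensions are large, the number of available cells is the only limit on the size of an irreducible augmentation in the sense of [14]. In this range the conjecture $z_2=z_{RL}$ of [11] holds, and the strict inequality $z_{2A}>z_2$ studied in [12, 13] cannot occur.

The table combines Theorem 2.5 with (3), (4) and the classical values of Reiman [15] and Čulík [4]. Every line assumes $n\ge n_0$.

| Dimensions | Common value of $z_{RL},\ z_{SL},\ z_2,\ z_{2A}$ |
|---|---|
| $m=n$ | $\frac12n^2+\left(\frac12+o(1)\right)n^{3/2}$ |
| $m=n=q^2+q+1$, with $q$ a prime power | $\left\lfloor\frac12n(n+q+1)\right\rfloor$ |
| $m\ge\binom n2$ | $\left\lfloor\frac12\left((n+1)m+\binom n2\right)\right\rfloor$ |

These are exact statements about irreducible doubly simple forms. They are lower bounds for $\operatorname{BSR}(m,n)$, but we do not claim that they are the best ones for unrestricted sums of squares. Three questions remain.

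1. **The threshold.** What is the least possible $n_0$? Since $z_2(7,7)=33<35=Z(7,7)$ [10], it is at least $8$.

2. **The degree condition.** For which $\varepsilon$ does the conclusion of Theorem 2.4 hold in all large grids? Example 1.1 excludes $\varepsilon=1$.

3. **Explicit pairings.** Our proof is probabilistic. For the Desarguesian projective planes, is there an algebraic pairing of the non-incident point–line pairs that attains the cell bound?
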